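# The Minimax Convergence Rate of Hybrid Federated Learning With Modality-Dependent Smoothness and Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid federated learning (FL) trains a multimodal model on data divided among silos by sample and among devices by feature. Peng, Wu, Bian, and Xu analyzed their hybrid algorithm HFM with a smoothness constant $L_k$ and a noise level $\sigma_k$ for each party. Their bound, like the best general-purpose bounds, charges all noise to the global smoothness constant through the product $L\sum_k\sigma_k^2$. We replace this product by an explicit quantity $\Lambda$ that is never larger and can be arbitrarily smaller. Under their smoothness and variance assumptions, without bounded gradients, we determine the minimax nonconvex rate up to an absolute constant for every choice of the $L_k$, the $\sigma_k$, and the number of rounds. The matching lower bound concerns at least two silos of equal size, unrestricted dimension and data set size, and randomized first-order algorithms that work on freshly drawn samples in each round. We also show that mini-batch reuse invalidates the published bound for HFM, and we prove a replacement involving $\Lambda$ when mini-batch losses are smooth. Under mean-squared smoothness, party-specific momentum gives a corresponding improvement of the variance-reduced rate.**

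***Index Terms*—Federated learning (FL), lower bounds, multimodal Internet of Things (IoT), nonconvex optimization.**

## I. Introduction

A multimodal IoT system observes each event through several kinds of sensors and is deployed at many sites. The HFM algorithm of Peng et al. [1] follows this structure. It runs vertical FL (VFL) among the devices of each silo and horizontal FL (HFL) across silos.

Modalities can behave very differently during training. One encoder may have high curvature and accurate gradients, while another has low curvature and noisy gradients. The assumptions of [1] record this through party-specific constants $L_k$ and $\sigma_k$. However, the leading noise term of [1, Theorem 1] uses only $L\sigma^2$, where $\sigma^2=\sum_k\sigma_k^2$.

To our knowledge, the best rate available under these assumptions comes from mini-batch stochastic gradient descent (SGD) [2], and SCAFFOLD [3] attains it in HFL. With initial gap $\Delta$, $P$ global rounds, and $n$ samples drawn from equal silos, the expected squared gradient norm is

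$$O\left(\frac{L\Delta}{P}+\sqrt{\frac{L\sigma^2\Delta}{n}}\right).\tag{1}$$

Its noise term is optimal when only $L$ and $\sigma$ are specified [4]. This leaves two questions.

1) *How much* can (1) be improved by using the constants of the individual parties?
2) *What* is the best rate that any algorithm with the sampling and communication budget of HFM can guarantee?

For the first question, we group parties by the ratio $L_k/\sigma_k$. Interactions between groups can be summed geometrically, so each group pays only for its own curvature. For the second, we build an independent hard problem on each group and show that the resulting costs add.

The contributions are as follows.

1) We prove a convergence bound for HFM with a server step size and an optional set of frozen parties (Theorem 1). After tuning, it is never worse than (1) in order and can be better by an unbounded factor.
2) We prove a matching lower bound for randomized algorithms that use fresh samples in each round, with at least two equal silos and unrestricted dimension (Theorem 2). No factor depending on the number of parties is lost.
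3) We give counterexamples to [1, Theorem 1] as stated and a corrected bound for the original algorithm under mini-batch smoothness (Theorem 3).
4) Under mean-squared smoothness, we improve the coefficient $L\sigma$ in the variance-reduced rate (Theorem 4).

Section II reviews earlier work. Sections III and IV describe the problem and the algorithm. Section V states the results, Section VI gives examples, and Section VII concludes. The appendices contain the proofs.

## II. Related Work

For HFL, local SGD is analyzed in [5], and separate local and server step sizes appear in [3]. Our drift estimate follows this line of argument. Under Hessian similarity, which we do not assume, better communication terms are available [6], [7].

For VFL and hybrid FL, local updates with stale embeddings are studied in [1] and [8]–[10]. Das et al. [10] already observe that reusing a mini-batch biases the stochastic gradients. Suspending the training of a modality is considered as a scheduling decision in [11].

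Coordinate-dependent smoothness and noise appear in [12] and [13]. These works assume a diagonal quadratic upper bound on the objective and measure the gradient in the $\ell_1$ norm. With such a bound, the usual SGD proof gives a noise coefficient $\sum_kL_k\sigma_k^2$. The block Lipschitz assumption of [1] does not supply that bound, and Section VI shows that this coefficient is unattainable in general. Jiang et al. [13] also divide the initial gap among separable hard functions to bound AdaGrad from below. We use the same allocation idea against all algorithms in our model.

Our lower bound uses the chain function and soft projection of Carmon et al. [14]. Random gating of its links with smooth cutoffs is due to Arjevani et al. [4]. Splitting alternate links between machines goes back to [15] and is used for nonconvex problems in [6]. Theorem 4 uses the STORM estimator [16]. What we add is the grouped descent inequality, the placement of hard functions across parties, and the resulting exact rate.

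## III. Problem Formulation

We use the model of [1], with the notation of Table I.

**TABLE I: Essential Notations**

| Notation | Definition |
|---|---|
| $M$, $\omega_m$ | Number of silos, and weight $N_m/N$ of silo $m$ |
| $k\in\{0,\dots,K\}$ | Vertical party, where $k=0$ is the head and $K\ge1$ |
| $B$, $Q$ | Batch size and local steps per VFL round |
| $R$, $P$ | VFL rounds per global round, and number of global rounds |
| $T=RQP$ | Number of iterations |
| $b=BR/\sum_m\omega_m^2$ | Effective sample size of one global round |
| $n=bP$ | Effective sample size, equal to $MBRP$ for equal silos |

The model is $\Theta=[\theta^0,\dots,\theta^K]$. Silo $m$ holds $N_m$ of the $N$ samples, and

$$f_m(\Theta)=\frac1{N_m}\sum_{i=1}^{N_m}\mathcal L\big[\theta^0,h_m^1(\theta^1;x_m^{1,i}),\dots,h_m^K(\theta^K;x_m^{K,i});y_m^i\big],\qquad f=\sum_m\omega_mf_m .$$

We write $f_m(\Theta;\mathcal B)$ for the loss on a mini-batch. All silos start at $\Theta^0$, with $f(\Theta^0)-\inf f\le\Delta$. For the global models $\Theta^p$, the error is

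$$\mathcal E=\frac1P\sum_{p=0}^{P-1}\mathbb E\|\nabla f(\Theta^p)\|^2 .$$

This is the expected squared gradient norm at a uniformly chosen global model.

The lower bound applies to the following class.

*Definition 1:* In each round of a *$P$-round algorithm*, every silo draws $BR$ samples independently and uniformly from its data. It may evaluate the values and full gradients of these samples' losses at adaptively chosen points. The number of evaluations is bounded independently of the problem instance, but the bound is arbitrary. The losses are accessed in no other way. At the end of the round, the silos share everything they know. After $P$ rounds, the algorithm outputs a point $\widehat\Theta$. Randomization is allowed.

With batches sampled with replacement, this class contains HFM for every $Q$.

## IV. HFM With a Server Step and Frozen Parties

### A. VFL Within Each Silo

Fix a set $S$ of frozen parties and let $A$ be its complement. In each VFL round, the parties exchange embeddings for a fresh mini-batch. Each party in $A$ then takes $Q$ steps on that batch, keeping the other embeddings fixed.

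### B. HFL Across Silos

After $R$ VFL rounds, the server averages the accumulated gradients and takes a step of size $\gamma$.

**Algorithm 1** (local step $\eta\ge0$, server step $\gamma>0$). For $p=0,\dots,P-1$:

1. Each silo sets $X_{m,0}=\Theta^p$.
2. For $r=0,\dots,R-1$, silo $m$ draws an independent batch $\mathcal B_{m,r}$ and exchanges embeddings at $X_{m,r}$. Starting from its block of $X_{m,r}$, each party $k\in A$ performs, for $q=0,\dots,Q-1$,
$$g^k_{m,r,q}=\nabla_kf_m(\theta^k,X_{m,r}^{-k};\mathcal B_{m,r}),\qquad \theta^k\leftarrow\theta^k-\eta g^k_{m,r,q}.$$
Frozen parties have $g^k_{m,r,q}=0$. The resulting blocks form $X_{m,r+1}$.
3. The server sets $\Theta^{p+1}=\Theta^p-\frac{\gamma}{RQ}\sum_m\omega_m\sum_{r,q}g_{m,r,q}$.

*Remark 1:* With $S=\emptyset$ and $\gamma=\eta RQ$, step 3 is model averaging. The *original HFM* differs from this case in one respect: at $r=0$, its embeddings come from the silo's model just before averaging. Theorem 3 treats that order. With $\eta=0$, Algorithm 1 is mini-batch SGD on the active parties.

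## V. Theoretical Analysis

The first four assumptions are those of [1]. They hold for all $m$, $k$, $\Theta$, and $\Theta'$.

*Assumption 1:* $\|\nabla f_m(\Theta)-\nabla f_m(\Theta')\|\le L\|\Theta-\Theta'\|$ and $\|\nabla_kf_m(\Theta)-\nabla_kf_m(\Theta')\|\le L_k\|\Theta-\Theta'\|$.

Decreasing redundant constants does not change this assumption. We therefore take

$$0<L_k\le L\le\Big(\sum_lL_l^2\Big)^{1/2}.\tag{2}$$

*Assumption 2:* $\mathbb E\,\nabla_kf_m(\Theta;\mathcal B)=\nabla_kf_m(\Theta)$.

*Assumption 3:* $\mathbb E\|\nabla_kf_m(\Theta;\mathcal B)-\nabla_kf_m(\Theta)\|^2\le\sigma_k^2/B$, with $\sigma_k>0$.

*Assumption 4:* $\mathbb E\|\nabla_kf_m(\Theta;\mathcal B)\|^2\le\delta^2/K$.

Among our upper bounds, only Theorem 3 uses Assumption 4. The next two assumptions are used only when $\eta>0$.

*Assumption 5:* If $Q\ge2$, then $\nabla_kf_m(\Theta;\mathcal B)$ is $\ell$-Lipschitz in $\theta^k$ for every batch.

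*Assumption 6:* $\sum_m\omega_m\|\nabla f_m(\Theta)-\nabla f(\Theta)\|^2\le\zeta^2$.

Section VI shows that the original HFM can fail to converge without a condition such as Assumption 5. Assumption 6 follows from Assumptions 2 and 4 with $\zeta^2=2\delta^2$.

For a set $G$ of parties, put

$$L_G=\min\Big\{L,\Big(\sum_{k\in G}L_k^2\Big)^{1/2}\Big\},\qquad\sigma_G^2=\sum_{k\in G}\sigma_k^2 .$$

For $j\in\mathbb Z$, define the *class* $G_j=\{k:8^j\le L_k/\sigma_k<8^{j+1}\}$, and write $\lambda_j=L_{G_j}$ and $s_j=\sigma_{G_j}$. Set

$$\Lambda=\sum_j\lambda_js_j^2,\qquad\Lambda_i=\sum_{j\ge i}\lambda_js_j^2,\qquad S_i=\bigcup_{j<i}G_j .$$

The rate we establish is

$$\boxed{\ \mathcal R=\frac{L\Delta}{P}+\mathcal M,\qquad \mathcal M=\min_{i\in\mathbb Z}\Big\{L_{S_i}\Delta+\sqrt{\Lambda_i\Delta/n}\Big\}.\ }\tag{3}$$

*Theorem 1:* Suppose Assumptions 1–3 hold. Run Algorithm 1 with $S=S_i$ and $\gamma\le1/(4L)$. If $\eta=0$, put $D=0$. If $\eta>0$, suppose also that Assumptions 5 and 6 hold, put

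$$\alpha=\eta\ell(Q-1),\qquad\beta=\eta LQ(R-1),\qquad\beta'=\eta LQ\sqrt{R-1},$$

$$D=(\alpha+\beta)^2\zeta^2+(\alpha+\beta')^2\sigma^2/B,$$

and require $\alpha+\beta\le1/5$. Then

$$\mathcal E\le\Big(\frac4{\gamma P}+2L_{S_i}\Big)\Big(\Delta+\frac{5\gamma^2P\Lambda_i}{b}+4\gamma PD\Big).\tag{4}$$

In particular, let $i$ attain the minimum in (3), let $\gamma=\min\{1/(4L),\sqrt{\Delta b/(P\Lambda_i)}\}$, and take any admissible $\eta$ with $D\le L\Delta/P$. Then

$$\mathcal E\le112\,\mathcal R .$$

*Proof:* See Appendices A and B. ∎

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Fix $M\ge2$, any $K,B,R,P$, and any positive $\Delta,\sigma_k,L_k,L$ satisfying (2). For every $P$-round algorithm there is a problem with equal silo sizes, of sufficiently large dimension and data set size, that has initial gap at most $\Delta$, satisfies Assumptions 1–3, and has

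$$\mathbb E\|\nabla f(\widehat\Theta)\|^2\ge c\,\mathcal R .$$

This problem satisfies Assumption 4 whenever $\delta^2/K\ge\max_k(L_k\Delta+\sigma_k^2/B)$. It satisfies Assumptions 5 and 6 with some finite constants. The same conclusions hold for $M=1$ if $\mathcal M\ge3L\Delta/P$.

*Proof:* See Appendix C. ∎

*Corollary 1:* For $M\ge2$ equal silos under Assumptions 1–3, the minimax error of $P$-round algorithms lies between $c\mathcal R$ and $112\mathcal R$.

*Remark 2:* Freezing no party gives $\mathcal M\le\sqrt{\Lambda\Delta/n}$, and $\Lambda\le L\sigma^2$. Hence (3) never exceeds the expression in (1). The minimum in (3) identifies the parties whose gradients are too noisy, relative to their curvature, to be worth training within the budget. The rate does not involve $Q$, so further steps on the same samples cannot improve the worst case over this class.

Taking $M=R=1$, $S=\emptyset$, and $\zeta=0$ in (4) gives a bound for VFL with no bounded-gradient assumption and no explicit factor of $K$.

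*Corollary 2:* Let $M=R=1$ and $\gamma=\eta Q$. Under Assumptions 1–3 and 5, if $0<\eta LQ\le1/4$ and $\eta\ell(Q-1)\le1/5$, then

$$\mathcal E\le\frac{4\Delta}{\eta T}+\frac{20\eta Q\Lambda}{B}+\frac{16\eta^2\ell^2(Q-1)^2\sigma^2}{B}.$$

The next result replaces [1, Theorem 1] for the algorithm as published.

*Theorem 3:* Under Assumptions 1–5, if $0<\eta LRQ\le1/4$ and $\eta\ell(Q-1)\le1$, the original HFM satisfies

$$\mathcal E\le\frac{2\Delta}{\eta T}+\frac{10\eta Q\Lambda}{B}\sum_m\omega_m^2+4\eta^2\delta^2\big(16L^2R^2Q^2+\ell^2(Q-1)^2\big).\tag{5}$$

*Proof:* See Appendix B. ∎

*Remark 3:* The term of order $\eta$ in (5) contains $\Lambda$ in place of $L\sigma^2$ and does not contain $\delta$. Its factor $Q$ is necessary, as Section VI shows. With the other parameters fixed and $P$ large, the choice $\eta RQ=\sqrt{\Delta b/(P\Lambda)}$ gives $\mathcal E\le12\sqrt{\Lambda\Delta/n}+O(1/P)$.

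A faster rate is possible when the noise is itself smooth.

*Assumption 7:* The noise $\xi_m(\Theta)=\nabla f_m(\Theta;\mathcal B)-\nabla f_m(\Theta)$ satisfies $\mathbb E\|\xi_m(\Theta)-\xi_m(\Theta')\|^2\le L^2\|\Theta-\Theta'\|^2/B$. Its $k$th block satisfies the same inequality with $L_k$.

This holds if every sample loss satisfies Assumption 1 and batches are drawn with replacement. Define

$$\Gamma=\min_{G\subseteq\{0,\dots,K\}}\Big\{L\sigma_G+\sum_{k\notin G}L_k\sigma_k\Big\}\le L\sigma .$$

*Theorem 4:* Under Assumptions 1–3 and 7, the method in Appendix D, which uses at most $2P$ global rounds and evaluates each batch at no more than two models, satisfies

$$\mathcal E\le\frac{4L\Delta}{P}+6\Big(\frac{\Gamma\Delta}{n}\Big)^{2/3}+\frac{3\sigma^2}{n}.\tag{6}$$

Conversely, let $J$ be the number of nonempty classes. For equal silos, fixed other parameters, and all sufficiently large $P$, every $P$-round algorithm has worst-case error at least $c'J^{-1/3}(\Gamma\Delta/n)^{2/3}$ under these assumptions, where $c'>0$ is absolute.

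*Proof:* See Appendix D. ∎

*Remark 4:* The known optimal rate in terms of $L$ and $\sigma$ alone has $L\sigma$ in place of $\Gamma$ [4], [6]. Unlike Corollary 1, Theorem 4 leaves a gap, of order $J^{1/3}$. The number $J$ is at most $K+1$ and at most logarithmic in the spread of the ratios $L_k/\sigma_k$.

## VI. Examples

### A. Comparison With Earlier Rates

*Two unlike parties:* Let $L=L_0=\sigma_0=1$, $L_1=t^{-2}$, and $\sigma_1=t\ge2$. Then $\Lambda=2$, while $L\sigma^2=1+t^2$. Likewise $\Gamma\le2$, while $L\sigma\ge t$. Both improvements are unbounded.

*Equal noise:* Let all $\sigma_k=s$, let $L_0=L$, and let $L_k=LK^{-3/2}$ for $k\ge1$, where $K\ge4$. Then $\Lambda=2Ls^2$, while $L\sigma^2=(K+1)Ls^2$. At high accuracy, the sample requirement falls by a factor of order $K$ relative to (1).

*Identical parties:* Let all $\sigma_k$ be equal and let $L_k=L/\sqrt{K+1}$. Then $\Lambda=\sqrt{K+1}\sum_kL_k\sigma_k^2$. By Theorem 2 with large $P$, the simpler sum $\sum_kL_k\sigma_k^2$ cannot replace $\Lambda$.

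### B. The Effect of Mini-Batch Reuse

Under Assumptions 1–4, the bound stated in [1, Theorem 1] would imply

$$\limsup_{P\to\infty}\mathcal E\le\frac{\eta L}{M}\sum_{k=0}^K\Big(\frac{\sigma_k^2}{B}+\frac{\delta^2}{K}\Big)+O(\eta^2),\tag{7}$$

where the implied constant depends only on the parameters other than $\eta$ and $P$. In both examples below, $M=R=K=B=1$ and there are two samples $z=\pm1$. The loss depends only on a scalar $\theta=\theta^1$, initially zero. Let $\operatorname{hub}(t)$ equal $t^2/2$ for $|t|\le1$ and $|t|-1/2$ otherwise.

*The factor $Q$ is necessary:* Take the sample loss $\operatorname{hub}(\theta)+z\theta$. Assumptions 1–5 hold with $L=L_k=\sigma_k=\ell=1$ and $\delta^2=2$. For $0<\eta<1$, the iterates stay in $[-1,1]$, and one round maps $\theta$ to $u\theta-(1-u)z$, where $u=(1-\eta)^Q$. Hence

$$\lim_{P\to\infty}\mathcal E=\frac{1-u}{1+u}=\frac{\eta Q}{2}+O(\eta^2).$$

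The right side of (7) is $6\eta+O(\eta^2)$. Thus (7) fails for $Q\ge13$ and small $\eta$.

*Assumptions 1–4 do not ensure convergence:* Let $Q=2$ and $0<\eta\le1$. Take the loss $\operatorname{hub}(\theta+4)+z\varphi(\theta)$, where $\varphi$ is smooth and

$$|\varphi'|\le4,\qquad\varphi'(0)=2,\qquad\varphi'(-3\eta)=-4,\qquad\varphi'(\eta)=0 .$$

Assumptions 1–4 hold with constants independent of $\eta$. The local path is $0\to-3\eta\to0$ for $z=1$ and $0\to\eta\to0$ for $z=-1$. Therefore $\mathcal E=1$ for every $P$.

## VII. Conclusion

In answer to the first question, the coefficient $L\sigma^2$ can be replaced by $\Lambda$, and freezing parties can lower the error further. In answer to the second, (3) is the minimax rate of $P$-round algorithms for two or more equal silos under Assumptions 1–3. We have not determined the minimax rate for unequal silos, for prescribed $\ell$ or $\zeta$, or for $\delta$ below the threshold in Theorem 2. Closing the factor $J^{1/3}$ in Theorem 4 also remains open.

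## Appendix A: A Grouped Descent Inequality

*Lemma 1:* Let $x$ be fixed, and let $u,w$ be random vectors with arbitrary dependence. Suppose $w$ vanishes on $S_i$ and $\mathbb E\|w^k\|^2\le t^2\sigma_k^2$ for all $k$. Under Assumption 1,

$$\mathbb E\big[f(x+u+w)-f(x)-\langle\nabla f(x),u+w\rangle\big]\le2L\,\mathbb E\|u\|^2+5t^2\Lambda_i .$$

*Proof:* By averaging, $f$ satisfies Assumption 1. Call a class *saturated* if $\lambda_j=L$. Let $w'$ be the part of $w$ on saturated classes, and put $\bar u=u+w'$. Below, $j$ and $l$ range over the nonempty unsaturated classes with index at least $i$, and $w_j$ is the part of $w$ on $G_j$.

Suppose first that $f$ is twice continuously differentiable, and let $H$ be its Hessian at any point. The rows of $H$ belonging to $G_j$ form a matrix of norm at most $\lambda_j$. By symmetry, so do the corresponding columns. Put

$$Y=\sum_{j,l}\min\{\lambda_j,\lambda_l\}\|w_j\|\|w_l\| .$$

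Since $\lambda_j\lambda_l/L\le\min\{\lambda_j,\lambda_l\}$, we have $(\sum_j\lambda_j\|w_j\|)^2/L\le Y$. Hence, for $v=u+w$,

$$v^\top Hv\le L\|\bar u\|^2+2\|\bar u\|\sum_j\lambda_j\|w_j\|+Y\le2L\|\bar u\|^2+2Y .$$

Taylor's formula gives

$$f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le2L\|u\|^2+2L\|w'\|^2+Y.\tag{8}$$

Mollification preserves Assumption 1, so (8) extends to general $f$ by passing to the limit.

For an unsaturated class, $\rho_j=\lambda_j/s_j$ lies in $[8^j,8^{j+1})$. Put $E_j=\lambda_js_j^2$. For $j<l$, the weighted arithmetic-geometric mean inequality gives

$$\lambda_js_js_l=\Big(\frac{\rho_j}{\rho_l}\Big)^{1/3}E_j^{2/3}E_l^{1/3}\le2^{-(l-j-1)}\,\frac{2E_j+E_l}{3}.$$

The sum over $j<l$ is therefore at most $2\sum_jE_j$. Since $\mathbb E\|w_j\|\|w_l\|\le t^2s_js_l$, we obtain $\mathbb EY\le5t^2\sum_jE_j$. In $2L\,\mathbb E\|w'\|^2$, each saturated class contributes at most $2t^2$ times its term in $\Lambda_i$. Taking expectations in (8) proves the lemma. ∎

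## Appendix B: Proofs of Theorems 1 and 3

*One global round.* Condition on the history before round $p$. Put $x=\Theta^p$, $a=\nabla_Af(x)$, and $a_m=\nabla_Af_m(x)$, extended by zero on frozen blocks. Write

$$g_{m,r,0}=a_m+c_{m,r}+\xi_{m,r},\qquad\frac1Q\sum_qg_{m,r,q}=g_{m,r,0}+d_{m,r},$$

where $a_m+c_{m,r}$ is the conditional mean of $g_{m,r,0}$ just before $\mathcal B_{m,r}$ is drawn. Thus unbiasedness is used only at the first step on each batch. Set

$$e=\frac1R\sum_{m,r}\omega_m(c_{m,r}+d_{m,r}),\qquad\xi=\frac1R\sum_{m,r}\omega_m\xi_{m,r}.$$

Then $\Theta^{p+1}=x-\gamma(a+e)-\gamma\xi$. The $\xi_{m,r}$ are martingale differences, so $\mathbb E\xi=0$ and $\mathbb E\|\xi^k\|^2\le\sigma_k^2/b$.

Apply Lemma 1 with $u=-\gamma(a+e)$ and $w=-\gamma\xi$. Using $2\langle a,a+e\rangle=\|a\|^2+\|a+e\|^2-\|e\|^2$ and $2L\gamma^2\le\gamma/2$, we get

$$\mathbb Ef(\Theta^{p+1})\le f(x)-\frac\gamma2\|a\|^2+\frac\gamma2\mathbb E\|e\|^2+\frac{5\gamma^2\Lambda_i}{b}.\tag{9}$$

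*Reuse of a batch.* Omit the indices $m,r$. During a VFL round, party $k$ changes only its own argument. Assumption 5 therefore gives $\|g_q^k-g_0^k\|\le\eta\ell\sum_{q'<q}\|g_{q'}^k\|$. If $\alpha=\eta\ell(Q-1)\le1$, induction yields

$$\|g_q^k-g_0^k\|\le\big((1+\eta\ell)^q-1\big)\|g_0^k\|\le2\eta\ell q\|g_0^k\| .$$

Averaging over $q$ and summing squares over $k$ gives

$$\|d_{m,r}\|\le\alpha\|g_{m,r,0}\| .\tag{10}$$

Both (9) and (10) also hold for the original HFM.

*Proof of Theorem 1:* We first show that

$$\mathbb E\|e\|^2\le\tfrac12\|a\|^2+8D.\tag{11}$$

If $\eta=0$, then $e=0$. Otherwise, write $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$ and $v=\sigma/\sqrt B$. Fix $m$ and let $c_*=\max_{r<R}|c_{m,r}|_2$. By (10), $|d_{m,r}|_2\le\alpha(\|a_m\|+c_*+v)$. Moreover, $\|c_{m,r}\|\le L\|X_{m,r}-x\|$ and

$$X_{m,r}-x=-\eta Q\sum_{r'<r}(a_m+c_{m,r'}+d_{m,r'}+\xi_{m,r'}).$$

Since $|\sum_{r'<r}\xi_{m,r'}|_2\le\sqrt r\,v$, it follows that

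$$c_*\le\beta(1+\alpha)(\|a_m\|+c_*)+(\alpha\beta+\beta')v .$$

The condition $\alpha+\beta\le1/5$ implies $\beta(1+\alpha)\le1/5$. Hence $c_*\le\frac32\beta\|a_m\|+(\frac14\alpha+\frac54\beta')v$, and

$$|c_{m,r}+d_{m,r}|_2\le(1+\alpha)c_*+\alpha(\|a_m\|+v)\le2(\alpha+\beta)\|a_m\|+2(\alpha+\beta')v .$$

Assumption 6 gives $\sum_m\omega_m\|a_m\|^2\le\|a\|^2+\zeta^2$. Jensen's inequality and $8(\alpha+\beta)^2\le1/2$ now prove (11).

Let $\Delta'=\Delta+5\gamma^2P\Lambda_i/b+4\gamma PD$. Substituting (11) into (9) and summing over rounds gives

$$\frac1P\sum_{p<P}\mathbb E\|\nabla_Af(\Theta^p)\|^2\le\frac{4\Delta'}{\gamma P},\qquad\mathbb Ef(\Theta^p)-\inf f\le\Delta'\quad(p\le P).$$

If $S\ne\emptyset$, then $\nabla_Sf$ is $L_S$-Lipschitz. A gradient step of size $1/L_S$ on these blocks shows that $\|\nabla_Sf\|^2\le2L_S(f-\inf f)$ everywhere. Adding the active and frozen parts proves (4).

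With the stated tuning, $\Delta'\le7\Delta$. Hence $\mathcal E\le112L\Delta/P+28\sqrt{\Lambda_i\Delta/n}+14L_{S_i}\Delta$. ∎

*Proof of Theorem 3:* Here $S=\emptyset$ and $\gamma=\eta RQ$, and expectations are unconditional. Assumption 4 gives $\mathbb E\|g_{m,r,0}\|^2\le2\delta^2$. By (10), one VFL round moves a silo model by at most $2\eta Q\|g_{m,r,0}\|$. Thus $\mathbb E\|X_{m,r}-x\|^2\le8\gamma^2\delta^2$ for all $r\le R$.

Let $Z_m$ be the model of silo $m$ just before the averaging that produced $x$, with $Z_m=x$ when $p=0$. A weighted mean minimizes the weighted squared distance, so for $p\ge1$,

$$\sum_m\omega_m\mathbb E\|Z_m-x\|^2\le\sum_m\omega_m\mathbb E\|Z_m-\Theta^{p-1}\|^2\le8\gamma^2\delta^2 .$$

At $r=0$, the vector $a_m+c_{m,0}$ has blocks $\nabla_kf_m(x^k,Z_m^{-k})$. Its squared distance from $\nabla f_m(Z_m)$ is at most $\sum_kL_k^2\|x^k-Z_m^k\|^2\le L^2\|x-Z_m\|^2$. Therefore $\|c_{m,0}\|\le2L\|x-Z_m\|$. For $r\ge1$, we have $\|c_{m,r}\|\le L\|X_{m,r}-x\|$. Consequently,

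$$\mathbb E\|e\|^2\le64L^2\gamma^2\delta^2+4\alpha^2\delta^2 .$$

Summing (9) proves (5). ∎

## Appendix C: Proof of Theorem 2

### 1) The Chain and Its Noise

For $w\in\mathbb R^\tau$, set $w_0=1$ and define

$$F=\sum_{i=1}^\tau\phi_i,\qquad\phi_i(w)=\Psi(-w_{i-1})\Phi(-w_i)-\Psi(w_{i-1})\Phi(w_i).$$

Here $\Psi(t)=0$ for $t\le1/2$, $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$. We call $\phi_i$ the $i$th *link*. We use the following facts from [14, Sec. 4], also collected in [4].

- The functions $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives.
- $F(0)-\inf F\le12\tau$ and $\|\nabla F\|\le23\sqrt\tau$.
- If $|w_\tau|<1$, some $j$ has $|w_j|<1$ and $|\partial_jF(w)|>1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one outside $(-1/2,1/2)$. For independent Bernoulli($\pi$) variables $z_i$, define

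$$\chi_i(w)=1-\psi\Big(\sum_{j\ge i}\psi(w_j)^2\Big),\qquad F_z=F+\sum_i\Big(\frac{z_i}{\pi}-1\Big)\phi_i\chi_i .$$

Then $\mathbb EF_z=F$. The inner sum $s=\sum_{j\ge i}\psi(w_j)^2$ has gradient norm at most $2\|\psi'\|_\infty\sqrt s$ and a bounded diagonal Hessian. Also, $\psi'(s)=\psi''(s)=0$ for $s\ge1/2$. Hence the gradient and Hessian of $\phi_i\chi_i$ are bounded by absolute constants.

If $\nabla(\phi_i\chi_i)(w)\ne0$, then $|w_{i-1}|>1/2$ and $|w_j|<1/2$ for all $j\ge i$. At any point, this holds for at most one $i$.

### 2) Hiding the Coordinates

Let $\varrho=230\sqrt\tau$. Choose independent uniform indices $\iota_1,\dots,\iota_\tau\in\{1,\dots,d\}$. For $x\in\mathbb R^{\tau\times d}$, viewed as a Euclidean vector, put

$$y=\frac{x}{\sqrt{1+\|x\|^2/\varrho^2}},\qquad w_i=y_{i,\iota_i}.$$

The *lift* of a function $g$ on $\mathbb R^\tau$ is $\hat g(x)=g(w)+\frac{\varrho^2}{5}\operatorname{hub}(\|x\|/\varrho)$.

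*Lemma 2:* There is an absolute constant $C\ge1$ such that the following hold.

(a) If $g=\sum_it_i\phi_i$ with $t_i\in[0,3]$, then $\nabla\hat g$ is $C$-Lipschitz and $\|\nabla\hat g\|^2\le C\tau$. Also, $\hat F(0)-\inf\hat F\le12\tau$.

(b) The noise $\Xi=\nabla\hat F_z-\nabla\hat F$ satisfies $\mathbb E_z\|\Xi(x)\|^2\le C/\pi$ and $\mathbb E_z\|\Xi(x)-\Xi(x')\|^2\le C^2\|x-x'\|^2/\pi$.

(c) If $|w_\tau|<1$, then $\|\nabla\hat F(x)\|>1/2$.

*Proof:* The Jacobian of $x\mapsto y$ is $\vartheta(I-yy^\top/\varrho^2)$, where $\vartheta=(1+\|x\|^2/\varrho^2)^{-1/2}$. It has norm at most one and is $O(1/\varrho)$-Lipschitz.

In (a), $g$ has a tridiagonal Hessian with bounded entries and a gradient of norm $O(\sqrt\tau)$. The added term is nonnegative and vanishes at zero. Its gradient is $1/5$-Lipschitz and has norm $\min\{\|x\|,\varrho\}/5$. The chain rule gives (a).

For (b), the coefficients $z_i/\pi-1$ are independent and centered, with variance at most $1/\pi$. They multiply the $x$-gradients of $\phi_i\chi_i$, which are bounded and Lipschitz with absolute constants. At most one of these gradients is nonzero at $x$, and at most one at $x'$.

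For (c), note that $\|\nabla F\|\le\varrho/10$. If $\|x\|>\varrho/2$, then $\|\nabla\hat F(x)\|\ge(1-2/\sqrt5)\varrho/10>1/2$. Otherwise $\vartheta\ge2/\sqrt5$. Choose $j$ with $|w_j|<1$ and $|\partial_jF|>1$. The $(j,\iota_j)$ entry of $\nabla\hat F$ is

$$\vartheta\Big(\partial_jF-\frac{w_j\langle w,\nabla F\rangle}{\varrho^2}\Big)+\frac{w_j}{5\vartheta}.$$

Its modulus is at least $\frac2{\sqrt5}\cdot\frac{19}{20}-\frac1{2\sqrt5}>\frac12$. ∎

Say that $g$ is *blocked at $r$* if $g(w)=g(w_1,\dots,w_r,0,\dots,0)$ whenever $|w_j|<1/4$ for all $j>r$. Every function is blocked at $\tau$. For $r<\tau$, on this open set, the links beyond $r+1$ vanish, $\chi_{r+1}=1$, and $\phi_i,\chi_i$ depend only on $w_1,\dots,w_r$ for $i\le r$. Consequently:

- $F_z$ is blocked at $r$ if $z_{r+1}=0$.
- A linear combination of links that omits $\phi_{r+1}$ is blocked at $r$.

*Lemma 3:* Suppose every loss available to silo $m$ in round $p\in\{1,\dots,P\}$ is the lift of a function blocked at $r_{m,p}$. Suppose these functions and integers are independent of $\iota$. Put $r_0=0$ and $r_p=\max_mr_{m,p}$. If $r_{m,p}\ge r_{p-1}$ always and $\Pr(r_P=\tau)\le1/4$, then for sufficiently large $d$ the output $\hat x$ satisfies $\mathbb E\|\nabla\hat F(\hat x)\|^2\ge1/8$.

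*Proof:* Condition on the sampled functions, the integers $r_{m,p}$, and the algorithm's randomness. Consider a modified run in which each function of silo $m$ in round $p$ has its arguments after $r_{m,p}$ set to zero before lifting. In this run, that silo's queries depend only on $\iota_1,\dots,\iota_{r_{m,p}}$. The output depends only on $\iota_1,\dots,\iota_{r_P}$.

Since $\|y\|<\varrho$, at most $16\varrho^2$ entries of $y$ have modulus at least $1/4$. For a point that depends only on $\iota_1,\dots,\iota_r$, it follows that

$$\Pr\big(|w_j|\ge1/4\text{ for some }j>r\big)\le16\varrho^2/d .$$

The number of queries is bounded independently of $d$. For large $d$, with probability at least $3/4$, this event occurs at none of the queries and not at the output. In that case the modified and true losses agree near every query, so the two runs coincide by induction. If also $r_P<\tau$, then $|w_\tau|<1/4$ at the output. Thus Lemma 2(c) applies with probability at least $1/2$. ∎

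### 3) Placing a Chain on a Group of Parties

For a nonempty set $G$, give each block in $G$ dimension $\tau d$ and define

$$u_k=\frac{L_k}{(\sum_{l\in G}L_l^2)^{1/2}},\qquad U_G\Theta=\sum_{k\in G}u_k\theta^k,\qquad\nu_G=\min_{k\in G}\frac{\sigma_k}{u_k}.$$

For $\varepsilon>0$ and $0<\mu\le L_G/C$, use the loss component

$$\frac{\varepsilon^2}{\mu}\,\hat g\Big(\frac\mu\varepsilon U_G\Theta\Big),\tag{12}$$

and start at $\Theta^0=0$. The gradient of (12) is $\varepsilon U_G^\top\nabla\hat g$, and $U_G^\top$ is an isometry. Lemma 2 gives three properties.

- For $g$ as in Lemma 2(a), the gradient is $L_G$-Lipschitz, and its $k$th block has Lipschitz constant at most $u_kL_G\le L_k$.
- For $g=F$, the initial gap is at most $12\tau\varepsilon^2/\mu$.
- For $g=F_z$, the one-sample variance in block $k$ is at most $u_k^2C\varepsilon^2/\pi$. Thus Assumption 3 holds if $C\varepsilon^2/\pi\le\nu_G^2$.

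We add independent components on disjoint groups. Assumption 1 is preserved, while gaps and squared gradient norms add. Lemma 3 applies to each component after conditioning on the randomness of the others. Whenever it applies, that component contributes at least $\varepsilon^2/8$ to the expected error. Averaging then yields a fixed choice of all hidden indices with at least the same total error.

All our probabilities $\pi$ are rational, so the sample distribution is uniform on a finite data set. The losses have the form in Section III, with identity embeddings and labels that specify the sample function. Their gradients are bounded and Lipschitz, which gives finite $\ell$ and $\zeta$.

In the rest of this appendix, $\mu=L_G/C$ and $12C\tau\varepsilon^2/L_G\le\Delta$. Hence $\|\nabla_kf_m\|^2\le u_k^2C\tau\varepsilon^2\le L_k\Delta$, which proves the assertion about Assumption 4.

### 4) The Communication Term

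Let $M\ge2$ and let $G$ contain all parties, so that $L_G=L$ by (2). Put $\tau=P+1$ and $\varepsilon^2=L\Delta/(12C\tau)$.

Give $\lceil M/2\rceil$ silos the sum of the odd links, multiplied by $M/\lceil M/2\rceil$. Give the others the sum of the even links, multiplied by $M/\lfloor M/2\rfloor$. Both multipliers are at most three, the average is $F$, and there is no noise.

A silo that holds link $p$ omits link $p+1$, so we may take $r_{m,p}=p$ for it. For the other silos, take $r_{m,p}=p-1$. Then $r_P=P<\tau$, and Lemma 3 gives

$$\mathbb E\|\nabla f(\widehat\Theta)\|^2\ge\frac{L\Delta}{192\,CP}.\tag{13}$$

### 5) The Noise Term

*Lemma 4:* Suppose all silos sample $F_z$, with $1\le\tau\le P$ and $\pi=\tau/(16n)$. Then the hypotheses of Lemma 3 hold.

*Proof:* Call link $i$ *open* in a round if $z_i=1$ for one of that round's $n/P$ samples. Links are open independently across links and rounds, each with probability at most $t=\tau/(16P)\le1/16$.

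Let $r_p$ be the least $r\ge r_{p-1}$ such that $r=\tau$ or link $r+1$ is not open in round $p$. All losses of that round are blocked at $r_p$, so we take $r_{m,p}=r_p$. Moreover,

$$\mathbb E(r_p-r_{p-1})\le\sum_{j\ge1}t^j\le\frac{\tau}{15P}.$$

Markov's inequality gives $\Pr(r_P=\tau)\le1/15$. ∎

*Lemma 5:* Let $\lambda\ge L/P$. Suppose a family of disjoint groups satisfies $L_G\ge\lambda$ for each group and $W:=\sum_GL_G\nu_G^2\ge\lambda^2\Delta n/64$. Then every $P$-round algorithm has error at least $c_0\lambda\Delta/8$ on some admissible problem, where $c_0=1/(2048C)$.

*Proof:* On each group, use (12) with $g=F_z$ and

$$\tau_G=\lfloor L_G/\lambda\rfloor,\qquad\pi_G=\frac{\tau_G}{16n},\qquad\varepsilon_G^2=c_0\lambda\Delta\,\frac{L_G\nu_G^2}{W}.$$

Then $1\le\tau_G\le P$ and $\tau_G\ge L_G/(2\lambda)$. The total gap is at most $\sum_G12C\varepsilon_G^2/\lambda=12Cc_0\Delta\le\Delta$. The variance condition holds because

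$$\frac{C\varepsilon_G^2}{\pi_G}\le\frac{32Cc_0\lambda^2\Delta n}{W}\,\nu_G^2\le\nu_G^2 .$$

By Lemmas 3 and 4, the error is at least $\sum_G\varepsilon_G^2/8=c_0\lambda\Delta/8$. ∎

### 6) Completing the Proof

Put $\lambda=\mathcal M/(3\Delta)$. Freezing every party shows that $\mathcal M\le L\Delta$, so $0<\lambda<L$. If $\lambda<L/P$, then $\mathcal R\le4L\Delta/P$ and (13) suffices. This is the only case that needs $M\ge2$.

Otherwise $\mathcal R\le4\lambda\Delta$, and it suffices to find groups for Lemma 5. Choose $i$ with

$$64^{i-1}\le\frac{\lambda}{\Delta n}<64^i .$$

*Case 1: $L_{S_i}\ge\lambda$.* Every $k\in S_i$ has $\sigma_k/L_k>8^{-i}$, so $\nu_{S_i}\ge8^{-i}\lambda$. The single group $S_i$ gives $W\ge\lambda^364^{-i}\ge\lambda^2\Delta n/64$.

*Case 2: $\sum_{j:\lambda_j\ge\lambda}\lambda_js_j^2\ge\lambda^2\Delta n$.* Every nonempty class satisfies

$$\nu_{G_j}\ge(8^js_j)\,8^{-j-1}=s_j/8.\tag{14}$$

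Hence the classes with $\lambda_j\ge\lambda$ give $W\ge\lambda^2\Delta n/64$.

Suppose neither case holds. A class with $\lambda_j<\lambda$ is unsaturated, so $s_j\le8^{-j}\lambda_j$. Therefore

$$\Lambda_i<\lambda^2\Delta n+\lambda^3\sum_{j\ge i}64^{-j}<4\lambda^2\Delta n .$$

It follows that $\mathcal M\le L_{S_i}\Delta+\sqrt{\Lambda_i\Delta/n}<3\lambda\Delta=\mathcal M$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Take a set $G$ attaining the minimum that defines $\Gamma$. If it is nonempty, treat it as one party with constants $L$ and $\sigma_G$. Then $\Gamma=\sum_kL_k\sigma_k$, and $\sigma$ is unchanged. Set

$$\gamma=\frac12\min\Big\{\frac1L,\Big(\frac{\Delta b^2}{P\Gamma^2}\Big)^{1/3}\Big\},\qquad t=\frac{4\Gamma\gamma^2}{b},\qquad\kappa_k=\min\Big\{1,\frac1P+\frac{tL_k}{\sigma_k}\Big\}.$$

For the batches of one round, let $g(\Theta)=R^{-1}\sum_{m,r}\omega_m\nabla f_m(\Theta;\mathcal B_{m,r})$. Form $v^0$ by averaging $g(\Theta^0)$ over $P$ preliminary rounds. For $p=1,\dots,P-1$, use fresh batches and set

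$$\Theta^p=\Theta^{p-1}-\gamma v^{p-1},\qquad v_k^p=g_k(\Theta^p)+(1-\kappa_k)\big(v_k^{p-1}-g_k(\Theta^{p-1})\big).$$

Write $e^p=v^p-\nabla f(\Theta^p)$ and $\xi=g-\nabla f$. Then

$$e_k^p=(1-\kappa_k)e_k^{p-1}+\kappa_k\xi_k(\Theta^p)+(1-\kappa_k)\big(\xi_k(\Theta^p)-\xi_k(\Theta^{p-1})\big).$$

The last two terms are conditionally centered. Assumptions 3 and 7 give $\mathbb E\|e_k^0\|^2\le\sigma_k^2/n$ and

$$\mathbb E\|e_k^p\|^2\le(1-\kappa_k)\mathbb E\|e_k^{p-1}\|^2+\frac{2\kappa_k^2\sigma_k^2}{b}+\frac{2(1-\kappa_k)L_k^2\gamma^2}{b}\mathbb E\|v^{p-1}\|^2 .$$

Let $V=P^{-1}\sum_{p<P}\mathbb E\|v^p\|^2$. Sum the recursion over $p$, divide by $\kappa_kP$, and sum over $k$. Using $1/P\le\kappa_k\le1/P+tL_k/\sigma_k$ and $(1-\kappa_k)/\kappa_k\le\sigma_k/(tL_k)$, we obtain

$$\frac1P\sum_{p<P}\mathbb E\|e^p\|^2\le\frac{3\sigma^2}{n}+\frac{2t\Gamma}{b}+\frac{2\Gamma\gamma^2}{tb}V=\frac{3\sigma^2}{n}+\frac{8\Gamma^2\gamma^2}{b^2}+\frac V2 .$$

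Since $\gamma\le1/(2L)$, smoothness gives

$$f(\Theta^p-\gamma v^p)\le f(\Theta^p)-\frac\gamma2\|\nabla f(\Theta^p)\|^2+\frac\gamma2\|e^p\|^2-\frac\gamma4\|v^p\|^2 .$$

After summation, the terms in $V$ cancel. Hence $\mathcal E\le2\Delta/(\gamma P)+8\Gamma^2\gamma^2/b^2+3\sigma^2/n$, and the choice of $\gamma$ gives (6).

*Lower bound.* Return to the original parties. Put $\Gamma_2^2=\sum_j\lambda_j^2s_j^2$ and $\Delta_j=\Delta\lambda_j^2s_j^2/\Gamma_2^2$. On each nonempty class, use (12) with $g=F_z$ and

$$\tau_j=\Big\lfloor\Big(\frac{\Delta_j\lambda_j\sqrt n}{s_j^2}\Big)^{2/3}\Big\rfloor,\qquad\pi_j=\frac{\tau_j}{16n},\qquad\varepsilon_j^2=\frac{\pi_js_j^2}{64C},\qquad\mu_j=\frac{\lambda_j\sqrt{\pi_j}}{C}.$$

Since $\tau_j$ grows as $P^{1/3}$, we have $1\le\tau_j\le P$ for large $P$. The gap of component $j$ is at most $3\tau_j^{3/2}s_j^2/(64\lambda_j\sqrt n)\le\Delta_j$. Assumption 3 follows from (14). Assumption 7 follows from Lemma 2(b), because $C\mu_j/\sqrt{\pi_j}=\lambda_j$.

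By Lemmas 3 and 4, the error is at least

$$\frac18\sum_j\varepsilon_j^2\ge c'\sum_j\Big(\frac{\Delta_j\lambda_js_j}{n}\Big)^{2/3}=c'\Big(\frac{\Gamma_2\Delta}{n}\Big)^{2/3}.$$

Finally, take $G$ to be the union of the saturated classes in the definition of $\Gamma$. The Cauchy–Schwarz inequality gives $\Gamma\le\sum_j\lambda_js_j\le\sqrt J\,\Gamma_2$. ∎
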